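# Cross-validating every weight of the Graphical Lasso without overfitting

Claude

*Autonomous unpublished manuscript*

**Résumé –** Nous montrons que la validation croisée peut calibrer tous les poids du Graphical Lasso sans surapprentissage, à condition de moyenner sur de nombreux découpages dont la fraction d'apprentissage est petite devant $1/\log^2 p$. Cet ordre est optimal. Pour un modèle parcimonieux, les minimiseurs globaux du problème bi-niveau retrouvent alors le graphe.

**Abstract –** We show that cross-validation can tune all the weights of the Graphical Lasso in dimension $p$ from a number of samples polylogarithmic in $p$. It suffices to add a spectral barrier to the hold-out likelihood and to average it over many splits whose training fraction is small compared with $1/\log^2 p$. This order is sharp. For sparse models, every global minimizer of the bilevel problem then recovers the graph without an irrepresentability condition, and matches the maximum likelihood estimator that knows the graph. When the sample size exceeds the number of parameters by logarithmic factors, hypergradient descent reaches such a solution.

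## 1 Introduction

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with precision matrix $\Theta^*=\Sigma^{-1}$. Given an empirical covariance $S$ and a symmetric matrix $\Lambda$ of nonnegative weights, the weighted version of the Graphical Lasso (GLASSO) [2] is

$$\hat\Theta(S,\Lambda)=\operatorname*{argmin}_{\Theta\succ0}\ -\log\det\Theta+\langle S,\Theta\rangle+\sum_{i,j}\Lambda_{ij}|\Theta_{ij}|.\tag{1}$$

Pouliquen, Gonçalves, Massias and Vayer [1] compute the Jacobian of (1) in $\Lambda$ and use it to minimize a hold-out likelihood over all the weights. They leave open what the resulting gain is worth, which criterion should be used, how the criterion affects sparsity, and how to handle non-convexity. The basic difficulty is that there are as many hyperparameters as parameters, so the outer problem can fit the validation noise.

We study the following form of their problem. Draw $K$ independent uniform subsets of $[n]$ of size $m$. Let $S_k$ be the empirical covariance of the $k$-th subset, $V_k$ that of its complement, and $S$ that of the whole sample. The bilevel problem is

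$$\min_\Lambda\ \mathcal L(\Lambda)\triangleq\frac1K\sum_{k=1}^K\mathcal C(\Theta_k;V_k)\quad\text{s.t.}\quad\Theta_k=\hat\Theta(S_k,\Lambda),\tag{2}$$

with $\mathcal L=+\infty$ if an inner problem has no solution. The criterion is

$$\mathcal C(\Theta;V)=-\log\det\Theta+\langle V,\Theta\rangle+\psi(\Theta),\qquad\psi(\Theta)=\sum_i(\theta_i-M)_+^2+(\theta_i^{-1}-M)_+^2,$$

where the $\theta_i$ are the eigenvalues of $\Theta$. The barrier $\psi$ vanishes when the spectrum lies in $[1/M,M]$, and it does not enter the inner problem. The setting of [1] is $K=1$, $m=n/2$, $\psi=0$. The quantity one would like to minimize is the true risk of the fits,

$$\mathcal R(\Lambda)=\frac1K\sum_{k=1}^K\mathcal C(\Theta_k;\Sigma)-\mathcal C(\Theta^*;\Sigma).$$

It is the average of twice their Kullback–Leibler loss plus the barrier.

We prove four results, summarized here for $n$ and $K$ at most polynomial in $p$.

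- If $m\ll n/\log^2p$ and $K\ge p$, then $\mathcal L$ tracks $\mathcal R$ with vanishing relative error, simultaneously over all weight matrices (Theorem 4). No sparsity is assumed.
- For sparse models and more splits, every global minimizer of (2) reveals the graph. Refitting with it gives the oracle estimator to first order (Theorem 7).
- With more samples, projected hypergradient descent solves (2) globally in polynomially many steps (Theorem 8).
- If $m\gg n/\log^2p$, the global minimizers overfit even when $K\ge p$ (Theorem 9).

**Related work** Oracle inequalities for tuning $J$ penalties on held-out data have a remainder of order $J/n$ up to logarithms [3]. For $J\asymp p^2$ this is already the risk of the unpenalized estimator. Stability bounds [4] deteriorate with the number of outer iterations. For a single split with one penalty per coefficient, Červinka [5] shows that the training data constrain the outer problem only through signs, which explains why it overfits.

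The idea of a vanishing training fraction is due to Shao [6], for subset selection in fixed dimension. Feng and Yu [7] extend it to a restricted list of high-dimensional models. For Gaussian graphs, cross-validation of a scalar penalty is inconsistent [8], and consistency has been restored by adding a testing stage [9]. With a prescribed penalty level, the graph is recovered under irrepresentability [10], or without it by non-convex penalties [11], with fewer logarithmic factors than here. We borrow the fixed-point and witness arguments of [10]. To our knowledge, no earlier guarantee covers the unrestricted minimization of a cross-validation criterion over all the weights when they far outnumber the samples.

**Notation** Averages and frequencies over $k\in[K]$ are written $\bar{\mathbb E}$ and $\bar{\mathbb P}$, and $W_k=\Theta_k^{-1}$. Entries are indexed by $e=(i,j)$. A vector indexed by $A\subset[p]^2$ is identified with a matrix vanishing outside $A$. We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms, and $\|\cdot\|_{\rm row}$ for the largest absolute row sum. For matrices, $O(\cdot)$ is entrywise. The standard normal density and upper tail are $\varphi$ and $Q$. We set

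$$\ell=\log(npK),\qquad\tau=\sqrt{\ell/m},\qquad\eta=1/\sqrt{m\ell},\qquad\zeta=p^2/(Km).$$

Throughout, the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$, $M\ge2\kappa$, and $C_0\ell^4\le m\le0.9n$. The constants $c,C>0$ depend only on $\kappa$ and $M$, and $C_0$ is a sufficiently large constant of the same kind. In particular $\ell$ may be assumed large. "With high probability" means with probability at least $1-Ce^{-\ell}$ over the data and the splits.

## 2 The general case

By Bernstein's inequality and a union bound, with high probability, for all $k$,

$$|S_k-\Sigma|_\infty\le C\tau,\qquad|V_k-\Sigma|_\infty+|S-\Sigma|_\infty\le C\sqrt{\ell/n}.\tag{3}$$

The solution of the $k$-th inner problem is characterized by

$$|W_{k,e}-S_{k,e}|\le\Lambda_e,\qquad W_{k,e}-S_{k,e}=\Lambda_e\operatorname{sign}\Theta_{k,e}\ \text{ if }\Theta_{k,e}\ne0.\tag{4}$$

Our argument rests on the fact that $\Lambda_e$ is shared by all the splits. If it lets the entry $e$ be barely active in some splits, then $e$ overshoots the threshold in a comparable number of splits, and this shows in the risk. We need two preliminary facts.

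**Curvature of the criterion** Let $B(\Theta,\Theta')=-\log\det\Theta+\log\det\Theta'+\langle\Theta'^{-1},\Theta-\Theta'\rangle$.

**Proposition 1.** *If the spectrum of $\Theta'$ lies in $[1/M,M]$, then for every $\Theta\succ0$,*

$$B(\Theta,\Theta')+\psi(\Theta)\ge c\big(\|\Theta-\Theta'\|^2+\|\Theta^{-1}-\Theta'^{-1}\|^2\big).$$

*Proof.* Let $\mu_i$ be the eigenvalues of $\Theta'^{-1/2}\Theta\Theta'^{-1/2}$, ordered like the $\theta_i$, so that $\theta_i/M\le\mu_i\le M\theta_i$. Then $B=\sum_i(\mu_i-1-\log\mu_i)$. The two squared norms sum to at most $M^2\sum_it_i$, where $t_i=(\mu_i-1)^2+(\mu_i^{-1}-1)^2$.

If $\mu_i\in[1/(2M^2),2M^2]$, then $t_i\le C(\mu_i-1-\log\mu_i)$. If $\mu_i>2M^2$, then $\theta_i>2M$, so $(\theta_i-M)^2\ge\mu_i^2/(4M^2)\ge ct_i$. The last case follows in the same way from the inverses. ∎

**Fluctuations across splits** We use the following result of Hu, Robinson and Wang [12, Thm. 1.1]. Let the numbers $y_1,\dots,y_n$ have mean $\bar y$, variance $s^2>0$ and third absolute central moment $\mu_3$. Let $I$ be a uniform subset of size $m$, let $w^2=m(1-m/n)$, and set $Z=\sum_{t\in I}(y_t-\bar y)/(sw)$. Then, for an absolute constant $A_0$,

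$$\Big|\log\frac{\mathbb P(Z\ge z)}{Q(z)}\Big|\le\frac{A_0(1+z)^3\mu_3}{s^3w}\qquad\text{for }0\le z\le\frac{ws}{A_0\max_t|y_t-\bar y|}.\tag{5}$$

**Proposition 2.** *Fix a symmetric $U$ with $1/2\le\|U\|\le C$, and let $Y_k=\langle U,S_k-\Sigma\rangle$. With probability at least $1-Ce^{-3\ell}$, for both signs and all $t\in\mathbb R$,*

$$\bar{\mathbb P}(\pm Y_k\ge t-4\eta)\le C\,\bar{\mathbb P}(\pm Y_k\ge t)+C\ell/K.\tag{6}$$

*If $K\ge C_0\ell$, then also $\bar{\mathbb E}Y_k^2\ge c/m$.*

*Proof.* The variables $y_t=\langle U,x_tx_t^\top-\Sigma\rangle$ are i.i.d., with sub-exponential norm at most $C$ and variance $2\|\Sigma^{1/2}U\Sigma^{1/2}\|^2\ge c$. Truncate them at $C\ell$ and apply Bernstein's inequality, using $n\ge C_0\ell^4$. With the stated probability, $\max_t|y_t-\bar y|\le C\ell$, $c\le s\le C$ and $\mu_3\le C$.

Condition on such data and let $F(z)=\mathbb P(Z\ge z)$. By (5), $cQ(z)\le F(z)\le CQ(z)$ on $[0,2\sqrt\ell]$. This extends to $z<0$, where both functions lie in $[c,1]$.

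Since $Y_k$ has the law of $\bar y+swZ/m$, a shift of $4\eta$ in $Y_k$ is a shift of $h\le C/\sqrt\ell$ in $Z$. For $z\le2\sqrt\ell$ we have $Q(z-h)\le CQ(z)$. For larger $z$ we have $F(z-h)\le CQ(2\sqrt\ell)\le C/K$. Hence $F(z-h)\le CF(z)+C/K$ for all $z$.

Given the data, the $Y_k$ are i.i.d. Write them as monotone functions of uniform variables and apply Chernoff's bound at the levels $j/K$. With the stated probability, the empirical and true tail functions are each at most twice the other plus $C\ell/K$, everywhere. This proves (6) for $Y_k$, and likewise for $-Y_k$.

If $K\ge C_0\ell$, the events $Z\ge1$ and $Z\le-1$ both have frequency at least $c$. On one of them $|Y_k|\ge sw/m$, which gives the last claim. ∎

**The price of an active entry** The next statement is deterministic, so it applies to weights that depend on the data in any way.

**Proposition 3.** *Fix an entry $e$ and numbers $w_1,\dots,w_K$. Suppose that $r_k=S_{k,e}-w_k$ satisfies $|r_k-Y_k|\le\eta$ for a sequence $(Y_k)$ obeying (6). Then, for every $\Lambda$ with $\mathcal L(\Lambda)<\infty$,*

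$$\eta^2\,\bar{\mathbb P}(\Theta_{k,e}\ne0)\le C\,\bar{\mathbb E}(W_{k,e}-w_k)^2+\frac C{Km}.$$

*Proof.* Let $\omega_k=W_{k,e}-w_k$. By (4), $\omega_k\ge r_k-\Lambda_e$, with equality if $\Theta_{k,e}<0$. This has two consequences:

- if $\Theta_{k,e}<0$ and $|\omega_k|<\eta$, then $Y_k\ge\Lambda_e-2\eta$;
- if $Y_k\ge\Lambda_e+2\eta$, then $\omega_k\ge\eta$.

Applying (6) at $t=\Lambda_e+2\eta$ gives $\bar{\mathbb P}(\Theta_{k,e}<0)\le C\,\bar{\mathbb P}(|\omega_k|\ge\eta)+C\ell/K$. Positive entries are treated symmetrically. Markov's inequality and $\eta^2\ell=1/m$ conclude. ∎

**Theorem 4.** *Let $\varepsilon=C\ell\sqrt{m/n}$. With high probability there is a number $\mathcal L_0$, not depending on $\Lambda$, such that every $\Lambda$ with $\mathcal L(\Lambda)<\infty$ satisfies*

$$|\mathcal L(\Lambda)-\mathcal L_0-\mathcal R(\Lambda)|\le\varepsilon\Big(\mathcal R(\Lambda)+\frac{p^2}{Km}\Big).\tag{7}$$

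*If $\varepsilon\le1/2$, then $\mathcal L(\Lambda')\le\mathcal L(\Lambda)<\infty$ implies*

$$\mathcal R(\Lambda')\le(1+4\varepsilon)\,\mathcal R(\Lambda)+4\varepsilon\frac{p^2}{Km}.\tag{8}$$

*Proof.* Let $\Theta^\eta$ be $\Theta^*$ with its entries of modulus at most $\eta$ set to zero, and put $\mathcal L_0=\mathcal C(\Theta^*;\Sigma)+\bar{\mathbb E}\langle V_k-\Sigma,\Theta^\eta\rangle$. By (3),

$$|\mathcal L-\mathcal L_0-\mathcal R|=|\bar{\mathbb E}\langle V_k-\Sigma,\Theta_k-\Theta^\eta\rangle|\le C\sqrt{\ell/n}\ \bar{\mathbb E}|\Theta_k-\Theta^\eta|_1.$$

Checking the cases $\Theta_{k,e}=0$ and $\Theta_{k,e}\neq0$ separately gives

$$\eta\,|\Theta_{k,e}-\Theta^\eta_e|\le(\Theta_{k,e}-\Theta^*_e)^2+2\eta^2\,\mathbb 1\{\Theta_{k,e}\ne0\}.$$

Apply Propositions 2 and 3 to each of the $p^2$ entries, with $w_k=\Sigma_e$ and $Y_k=S_{k,e}-\Sigma_e$. Summing over $e$ and using Proposition 1 with $\Theta'=\Theta^*$,

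$$\eta\,\bar{\mathbb E}|\Theta_k-\Theta^\eta|_1\le C\,\bar{\mathbb E}\big(\|\Theta_k-\Theta^*\|^2+\|W_k-\Sigma\|^2\big)+C\zeta\le C(\mathcal R+\zeta).$$

Since $\sqrt{\ell/n}/\eta=\ell\sqrt{m/n}$, this is (7). Using (7) at $\Lambda$ and $\Lambda'$ gives $(1-\varepsilon)\mathcal R(\Lambda')\le(1+\varepsilon)\mathcal R(\Lambda)+2\varepsilon\zeta$, hence (8). ∎

For $K\ge p$ and $\varepsilon\to0$, the remainder is negligible against $p/m$, the cost of estimating the diagonal alone. A minimizer of (2) then performs, with leading constant one, like the best weights chosen with knowledge of $\Sigma$ and of the data. Since (8) applies to any optimizer, early stopping is not needed.

**The role of the barrier** Theorem 4 is false for $\psi=0$. Take $\Sigma=I$, $p=n^3$, $K=p^2$ and $m=\lfloor n/\ell^4\rfloor$, and compare the diagonal weight matrices $\Lambda=I$ and $\Lambda'=\operatorname{diag}(\bar{\mathbb E}V_k)$.

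For either choice, the fit is the inverse of the weight matrix minus some $N_k\succeq0$ of rank at most $m$ and trace at most $2m$. Conditioning on the training rows and on the moduli of all data entries shows that $\bar{\mathbb E}\langle V_k,N_k\rangle=O_{\mathbb P}(m)$. So $N_k$ changes $\mathcal L$ and $\mathcal R$ by $O_{\mathbb P}(m\log p)$ only.

As $\sum_i(\Lambda'_{ii}-1)^2\asymp p/n=n^2$, a Taylor expansion gives $\mathcal L(\Lambda)-\mathcal L(\Lambda')\asymp n^2$ and $\mathcal R(\Lambda')\asymp n^2$. But $\mathcal R(\Lambda)=O_{\mathbb P}(m\log p)$, which contradicts (8).

## 3 The sparse case

Theorem 4 concerns fits on $m$ samples. We now identify the minimizers of (2) and study the fit on all $n$ samples. Let $T$ be the support of $\Theta^*$, diagonal included, with at most $d$ entries per row. Put $\sigma=\operatorname{sign}\Theta^*$, $\beta=\min_{e\in T}|\Theta^*_e|$ and $\Gamma=\Sigma\otimes\Sigma$.

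**Assumption 5.** *We have $\|\Sigma\|_{\rm row}\le\kappa$, and $\|(\Gamma_{AA})^{-1}\|_{\rm row}\le\kappa$ for every symmetric $A\subset T$. Moreover,*

$$m\ge C_0d^2\ell^4,\qquad n\ge C_0m\ell^2,\qquad\beta\ge C_0\tau,\qquad K\ge p^2m.$$

The norm bounds are those used in [10], extended to subsets of $T$. They hold for all well-conditioned block-diagonal models with bounded blocks. This includes the example of [13], on which the scalar GLASSO is inconsistent for every penalty level.

Given the data, Bernstein's inequality applies to $\bar{\mathbb E}S_k$ as to a mean of $mK$ independent draws [14, Thm. 4]. Since $K\ge m$, with high probability

$$\bar{\mathbb E}(S_k-V_k)=\tfrac n{n-m}(\bar{\mathbb E}S_k-S)=O(\tau^2).\tag{9}$$

We first construct reference weights $\Lambda^\circ$, then show that $\mathcal L$ grows as the fits move away from those of $\Lambda^\circ$.

**Fits on the true graph** Let $\Delta$ be symmetric and supported on $T$, with $|\Delta|_\infty\le c/d$. A Neumann series bounds $\|(\Theta^*+\Delta)^{-1}\|_{\rm row}$ by $2\kappa$, so

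$$\Xi(\Delta)\triangleq(\Theta^*+\Delta)^{-1}-\Sigma+\Sigma\Delta\Sigma=\Sigma\Delta\Sigma\Delta(\Theta^*+\Delta)^{-1}=O(d|\Delta|_\infty^2).\tag{10}$$

Let $Z$ be symmetric with $z=|Z|_\infty\le c/d$. The map $\Delta\mapsto\Gamma_{TT}^{-1}(\Xi(\Delta)-Z)_T$ preserves the set $\{|\Delta|_\infty\le2\kappa z\}$. By Brouwer's theorem, there is $\Theta[Z]\succ0$ supported on $T$ whose inverse $W[Z]$ equals $\Sigma+Z$ on $T$. It is unique by strict convexity, and continuous in $Z$ by the implicit function theorem. With the projection $\Pi Z=\Sigma(\Gamma_{TT}^{-1}Z_T)\Sigma$, we obtain

$$\Theta[Z]=\Theta^*-\Gamma_{TT}^{-1}Z_T+O(dz^2),\quad W[Z]=\Sigma+\Pi Z+O(dz^2),\quad\|W[Z]-\Sigma\|_{\rm row}\le Cdz.\tag{11}$$

**Reference weights** Let $\mathcal O$ be the cone of symmetric $u$ supported on $T$ with $\sigma_eu_e\ge0$ for all $e$. For $u\in\mathcal O$ with $|u|_\infty\le\tau$, set

$$W_k^u=W[S_k-\Sigma+u],\qquad H_k^u=\big[(W_k^u\otimes W_k^u)_{TT}\big]^{-1}(S_k-V_k+u)_T,\qquad g(u)=\bar{\mathbb E}H^u_k.$$

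Up to the signs $\sigma$, $g$ is the hypergradient of [1] for fits supported on $T$. By (11), the inverse in $H_k^u$ is within $Cd\tau$ of $J=\Gamma_{TT}^{-1}$ in row norm. With (9), this gives $g(u)=Ju+b(u)$, where $b$ is continuous and $b(u)=O(d\tau^2)$.

Let $N(b)$ be the minimizer of $\frac12\langle u,Ju\rangle+\langle b,u\rangle$ over $\mathcal O$. It is continuous in $b$. If $A$ is its support and $A'=T\setminus A$, then

$$N(b)_A=-(J_{AA})^{-1}b_A,\qquad(J_{AA})^{-1}=\Gamma_{AA}-\Gamma_{AA'}(\Gamma_{A'A'})^{-1}\Gamma_{A'A}.$$

Assumption 5 thus gives $|N(b)|_\infty\le C|b|_\infty$. By Brouwer's theorem, $u\mapsto N(b(u))$ has a fixed point $u^\circ$ in $\mathcal O\cap\{|u|_\infty\le\tau\}$. Writing $g=g(u^\circ)$, we have

$$u^\circ=O(d\tau^2),\qquad\sigma_eg_e\ge0,\qquad g_eu^\circ_e=0\quad(e\in T).\tag{12}$$

Let $W_k^\circ$, $\Theta_k^\circ=(W_k^\circ)^{-1}$ and $H_k$ correspond to $u^\circ$. By (11), $H_k=O(\tau)$ and $\sigma_e\Theta^\circ_{k,e}\ge\beta/2$ on $T$. Also, $\Theta_k^\circ$ is within $Cd\tau\le1/(4\kappa)$ of $\Theta^*$ in operator norm.

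Fix $\bar\lambda=C_1\tau$, where the constant $C_1\ge1$ is large enough that $|S_k-W_k^\circ|_\infty\le\bar\lambda$ for all $k$. Define $\Lambda^\circ_e=|u^\circ_e|$ on $T$ and $\Lambda_e^\circ=\bar\lambda$ elsewhere. Then (4) shows that $\hat\Theta(S_k,\Lambda^\circ)=\Theta_k^\circ$.

**Counting false edges** For any $\Lambda$ with $\mathcal L(\Lambda)<\infty$, put

$$\delta_k=\Theta_k-\Theta_k^\circ,\qquad\omega_k=W_k-W_k^\circ,\qquad D=\bar{\mathbb E}(\|\delta_k\|^2+\|\omega_k\|^2).$$

Let $F_k$ be the number of nonzero entries of $\Theta_k$ outside $T$. For $e\notin T$, (11) and (12) give

$$S_{k,e}-W^\circ_{k,e}=Y_{k,e}+O(d\tau^2),\qquad Y_{k,e}=[(\mathrm{Id}-\Pi)(S_k-\Sigma)]_e.\tag{13}$$

The error term is at most $\eta$. Moreover, $Y_{k,e}=\langle U,S_k-\Sigma\rangle$ for a deterministic symmetric $U$ with $U_e=1/2$ and $|U|_1\le C$. Propositions 2 and 3 therefore yield, with high probability and for all $\Lambda$,

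$$\eta^2\,\bar{\mathbb E}F_k\le C(D+\zeta).\tag{14}$$

**Proposition 6.** *Under Assumption 5, with high probability, every $\Lambda$ with $\mathcal L(\Lambda)<\infty$ satisfies*

$$\mathcal L(\Lambda)-\mathcal L(\Lambda^\circ)\ge cD-C\zeta.$$

*Proof.* Define $\Pi_k$ like $\Pi$, with $W_k^\circ$ in place of $\Sigma$, and let

$$G_k=(\mathrm{Id}-\Pi_k)(V_k-W_k^\circ)=V_k-W_k^\circ+W_k^\circ H_kW_k^\circ.$$

This matrix vanishes on $T$. By (11), $V_k-W_k^\circ=(V_k-\Sigma)-\Pi(S_k-\Sigma)+O(d\tau^2)$. Since $\Pi^2=\Pi$ and $\|\Pi_k-\Pi\|_{\rm row}\le Cd\tau$,

$$|G_k|_\infty\le C\big(\sqrt{\ell/n}+d\tau^2\big)=C\iota\eta,\qquad\iota\triangleq\ell\sqrt{m/n}+d\ell^{3/2}/\sqrt m.\tag{15}$$

The identity $\omega_k=-W_k^\circ\delta_kW_k$ gives $-W_k^\circ\delta_kW_k^\circ=\omega_k+W_k^\circ\delta_k\omega_k$. We obtain the exact decomposition

$$\mathcal L(\Lambda)-\mathcal L(\Lambda^\circ)=\bar{\mathbb E}\big[B(\Theta_k,\Theta_k^\circ)+\psi(\Theta_k)\big]+\bar{\mathbb E}\langle H_k,W_k^\circ\delta_k\omega_k\rangle+\bar{\mathbb E}\langle G_k,\delta_k\rangle+\bar{\mathbb E}\langle H_k,\omega_k\rangle.\tag{16}$$

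The first term is at least $cD$ by Proposition 1. The second is at most $Cd\tau D$ in modulus, because $\|H_k\|_{\rm op}\le Cd\tau$. For the third, note that $\eta\sum_{e\notin T}|\delta_{k,e}|\le\|\delta_k\|^2+\eta^2F_k$. By (14) and (15), its modulus is at most $C\iota(D+\zeta)$.

For the last term, fix $e\in T$ and let $\alpha_e=\sigma_e\Lambda_e-u_e^\circ$, so that $g_e\alpha_e\ge0$ by (12). Let $\mathcal B$ be the set of splits where $\sigma_e\Theta_{k,e}\le0$, and let $\pi_e=\bar{\mathbb P}(\mathcal B)$. On $\mathcal B$ we have $|\delta_{k,e}|\ge\beta/2$. Outside $\mathcal B$ we have $\omega_{k,e}=\alpha_e$, by (4). Hence

$$\pi_e\le4\,\bar{\mathbb E}\delta_{k,e}^2/\beta^2,\qquad(1-\pi_e)\alpha_e^2\le\bar{\mathbb E}\omega_{k,e}^2.\tag{17}$$

If $\pi_e\le1/2$, the Cauchy–Schwarz inequality gives

$$\bar{\mathbb E}H_{k,e}\omega_{k,e}=g_e\alpha_e+\bar{\mathbb E}\big[H_{k,e}(\omega_{k,e}-\alpha_e)\mathbb 1_{\mathcal B}\big]\ge-C\tau\big(\pi_e\,\bar{\mathbb E}\omega_{k,e}^2\big)^{1/2}.$$

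If $\pi_e>1/2$, the same lower bound follows directly from $H_k=O(\tau)$. Summing over $T$ and using (17), the last term of (16) is at least $-C(\tau/\beta)D$.

The quantities $d\tau$, $\iota$ and $\tau/\beta$ are as small as needed when $C_0$ is large, which concludes the proof. ∎

Call $\hat\Lambda$ *near-optimal* if $\mathcal L(\hat\Lambda)\le\inf\mathcal L+\ell^2/m^2$. Such weights exist, since Proposition 6 bounds $\mathcal L$ from below. Let $\Theta^{\rm or}=\Theta[S-\Sigma]$ be the maximum likelihood estimator computed from all $n$ samples with the true graph known.

**Theorem 7.** *Under Assumption 5, with high probability, every near-optimal $\hat\Lambda$ satisfies*

$$\hat\Lambda_e\le Cd\ell/m\quad(e\in T),\qquad\hat\Lambda_e\ge c/\sqrt m\quad(e\notin T).\tag{18}$$

*The refitted estimator $\hat\Theta=\hat\Theta(S,\hat\Lambda)$ exists and satisfies*

$$\operatorname{sign}\hat\Theta=\operatorname{sign}\Theta^*,\qquad|\hat\Theta-\Theta^{\rm or}|_\infty\le Cd\ell/m.$$

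*Proof.* Since $\zeta\le1/m^2$, Proposition 6 gives $D\le C\tau^4$. For $e\in T$, (17) then gives $\pi_e\le1/2$ and $|\alpha_e|\le C\tau^2$. With (12), this is the first half of (18).

For $e\notin T$, (4) gives $\hat\Lambda_e\ge|S_{k,e}-W^\circ_{k,e}-\omega_{k,e}|$ for all $k$. Taking quadratic means and using (13) and Proposition 2,

$$\hat\Lambda_e\ge(\bar{\mathbb E}Y_{k,e}^2)^{1/2}-Cd\tau^2-\sqrt D\ge c/\sqrt m.$$

Now let $Z=S-\Sigma+\sigma\odot\hat\Lambda$, so that $z\le C(\sqrt{\ell/n}+d\tau^2)$. By (11), $\Theta[Z]$ has sign pattern $\sigma$, and $|W[Z]-S|_\infty\le Cz$ is smaller than every weight outside $T$. Thus $\Theta[Z]$ satisfies the optimality conditions of (1) and equals $\hat\Theta$. Comparing the expansions (11) of $\Theta[Z]$ and $\Theta[S-\Sigma]$ gives the last bound. ∎

With $m\asymp n/\ell^2$, the theorem requires $n\ge Cd^2\ell^6$ and $\beta\ge C\sqrt{\ell^3/n}$. The distance to the oracle is then $O(d\ell^3/n)$, which is $o(n^{-1/2})$ as soon as $n\gg d^2\ell^6$. Training on small subsets therefore costs no first-order efficiency after refitting. By (18), the graph can also be read directly from the learned weights.

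## 4 Hypergradient descent

Let $A_k$ be the support of $\Theta_k$. The Jacobian of [1], which follows the approach of [15], gives the hypergradient

$$\nabla(\Lambda)=-\bar{\mathbb E}\Big[\operatorname{sign}\Theta_k\odot\big[(W_k\otimes W_k)_{A_kA_k}\big]^{-1}\nabla\mathcal C(\Theta_k;V_k)_{A_k}\Big].$$

We take this formula as a definition, so no non-degeneracy assumption is needed. Start from the scalar GLASSO, with all weights equal to $\bar\lambda$. Obtain $\Lambda^{t+1}$ by projecting $\Lambda^t-\rho\nabla(\Lambda^t)$ entrywise on $[0,\bar\lambda]$, with step $\rho=(pm)^{-2}$.

**Theorem 8.** *In addition to Assumption 5, suppose that $n\ge C_0m\ell^4$ and*

$$m\ge C_0\big(d^2\ell^5+|T|\,\ell\,(\ell^2+\beta^{-2})\big).$$

*With high probability, the first $|T|p^2m^3$ iterates are well defined and the best of them is near-optimal. In particular, it satisfies the conclusions of Theorem 7.*

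*Proof.* Let $\Lambda$ have entries in $[0,\bar\lambda]$ and set $v=\Lambda-\Lambda^\circ$. Suppose that $\|v\|\le c_1\min(\beta,1/\ell)$ for a small constant $c_1$.

*The fits are close to the reference fits.* Moving from $\Theta_k^\circ$ to $\Theta_k^\circ+\delta$ increases the inner objective with weights $\Lambda$ by at least $B(\Theta_k^\circ+\delta,\Theta_k^\circ)-\|v\|\|\delta\|$. For $\|\delta\|\le1/(4\kappa)$, this is at least $c\|\delta\|^2-\|v\|\|\delta\|$. By convexity, $\Theta_k$ exists and $\|\delta_k\|\le C\|v\|$.

So the barrier is inactive, $\Theta_k$ has signs $\sigma$ on $T$, and $(\omega_k)_T=\alpha$ for all $k$. Since now $B(\Theta_k,\Theta_k^\circ)\le C\|\delta_k\|^2$, the decomposition (16) gives

$$\mathcal L(\Lambda)-\mathcal L(\Lambda^\circ)\le\langle g,\alpha\rangle+C(D+\zeta).\tag{19}$$

*The hypergradient points away from $\Lambda^\circ$.* Put $v_k=\operatorname{sign}\Theta_k\odot v$ and $X_k=[(W_k\otimes W_k)_{A_kA_k}]^{-1}v_k$. Then $\langle\nabla(\Lambda),v\rangle=\bar{\mathbb E}\langle W_k-V_k,X_k\rangle$. Direct expansion gives

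$$W_k-V_k=W_k(H_k-\delta_k)W_k+E_k-G_k,\qquad E_k=\omega_k\delta_kW_k-\omega_kH_kW_k-W_k^\circ H_k\omega_k.$$

As $H_k-\delta_k$ is supported on $A_k$, the first term contributes $\bar{\mathbb E}\langle H_k-\delta_k,v_k\rangle$. On $T$ we have $v_k=\alpha=\omega_k$. On $A_k\setminus T$, (4) gives

$$\delta_{k,e}(\omega_{k,e}-v_{k,e})=\delta_{k,e}(S_{k,e}-W^\circ_{k,e})+\bar\lambda|\delta_{k,e}|\ge0.$$

The contribution is therefore at least $\langle g,\alpha\rangle-\bar{\mathbb E}\langle\delta_k,\omega_k\rangle$. This is at least $\langle g,\alpha\rangle+cD$, because $-\langle\delta_k,\omega_k\rangle=\operatorname{tr}(\delta_kW_k^\circ\delta_kW_k)$.

Next, $\|X_k\|^2\le C(\|\omega_k\|^2+\bar\lambda^2F_k)$, so $\bar{\mathbb E}\|X_k\|^2\le C\ell^2(D+\zeta)$ by (14). We also have $\|E_k\|\le C(\|v\|+d\tau)\|\omega_k\|$ and $\|(G_k)_{A_k}\|\le C\iota\eta\sqrt{F_k}$. The other two terms thus contribute at most $C\ell(\|v\|+d\tau+\iota)(D+\zeta)$ in modulus. Under our hypotheses this prefactor is small, and

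$$\langle\nabla(\Lambda),v\rangle\ge\langle g,\alpha\rangle+cD-\zeta.\tag{20}$$

*Convergence.* Since $W_k-V_k=O(\tau)$, we have $\|\nabla(\Lambda)\|\le Cp\tau$. The projection is non-expansive and fixes $\Lambda^\circ$. From (19), (20), $\langle g,\alpha\rangle\ge0$ and $\zeta\le1/m^2$,

$$\|v^{t+1}\|^2\le\|v^t\|^2-c\rho\,\big(\mathcal L(\Lambda^t)-\mathcal L(\Lambda^\circ)\big)_++C\rho/m^2.$$

Initially $\|v^0\|^2\le|T|\bar\lambda^2$. By induction, $\|v^t\|^2\le C|T|\tau^2$ for $t\le|T|m/\rho$, so the lower bound on $m$ keeps these iterates in the region considered above. Summing over $t$ gives $\min_t\mathcal L(\Lambda^t)\le\mathcal L(\Lambda^\circ)+C\ell/m^2$. Finally, $\mathcal L(\Lambda^\circ)\le\inf\mathcal L+C/m^2$ by Proposition 6, and $\ell$ is large. ∎

## 5 Larger training sets

We now show that the training fraction $1/\log^2p$ cannot be improved, even for the empty graph. Let $\Lambda^{\rm d}$ equal $0$ on the diagonal and $1$ elsewhere. In this section we assume $\ell\le A_1\log p$ for a fixed $A_1$, on which the constants may depend.

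**Theorem 9.** *Let $\Sigma=I$, $p\ge C_0$, $m\ge\ell^{24}$ and $C_0n/\log^2p\le m\le0.9n$. Set $\nu=\min(p^{1/2},m^{1/4})$. With high probability,*

$$\mathcal R(\Lambda^{\rm d})\le C\frac{p\ell}m,\qquad\inf\mathcal L\le\mathcal L(\Lambda^{\rm d})-c\,\frac{p\nu}m\sqrt{\frac mn}.\tag{21}$$

*If moreover $K\ge p$, every $\hat\Lambda$ with $\mathcal L(\hat\Lambda)\le\inf\mathcal L+p/m$ satisfies*

$$\mathcal R(\hat\Lambda)\ge c\,\frac{p\nu}{m\ell}\ge c\,\frac\nu{\ell^2}\,\mathcal R(\Lambda^{\rm d}).$$

*Proof.* Let $\gamma=m/(n-m)\le9$ and $\theta=\sqrt{1+\gamma}-\sqrt\gamma$. Then $1/7\le\theta\le1$ and $\theta\sqrt\gamma\le1/2$. The hypotheses give $\sqrt\gamma\ge1/\ell$ and $\nu\ge\ell^6$. Define $\lambda>0$ by

$$\varphi(\lambda)Q(\theta\lambda)/\lambda=\nu/p\triangleq q.$$

Then $\lambda^2\asymp\log p$, so $\lambda^2\sqrt\gamma\ge c\sqrt{C_0}$ is large.

Call an off-diagonal entry *selected* if $S_e\ge\lambda/\sqrt n$. Let $\Lambda^\sharp$ equal $\lambda/\sqrt m$ on selected entries and $\Lambda^{\rm d}$ elsewhere. Fix a split $k$, and write $a=\sqrt mS_{k,e}$ and $b=\sqrt mV_{k,e}$. Selection means

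$$b/\sqrt\gamma\ge\lambda\sqrt{1+\gamma}-\sqrt\gamma\,a.$$

Call a selected entry *exposed* if $|a|\ge\lambda-1/\lambda$. With $h$ the soft-thresholding at level $\lambda$, let

$$f_e=\mathbb 1\{e\text{ selected}\}\,h(a)\,\big(2b-h(a)\big).$$

*One entry.* Suppose first that $a\sim\mathcal N(0,1)$ and $b\sim\mathcal N(0,\gamma)$ are independent. For $|a|=\lambda+x$, the two selection thresholds are $t_\mp=\lambda\sqrt{1+\gamma}\mp\sqrt\gamma(\lambda+x)$. In particular $t_-=\theta\lambda-\sqrt\gamma x$.

The function $Q$ is log-concave, and $t\le\varphi(t)/Q(t)\le t+1/t$ for $t>0$. Hence

$$\varphi(\lambda+x)Q(t_\pm)\le C\lambda q\,e^{-\lambda x/4}\qquad(x\ge-1/\lambda).\tag{22}$$

So an entry is exposed with probability at most $Cq$. Integrating over $b$ gives

$$\mathbb Ef_e=\int_0^\infty\varphi(\lambda+x)\Big[2x\sqrt\gamma\,\big(\varphi(t_-)-\varphi(t_+)\big)-x^2\big(Q(t_-)+Q(t_+)\big)\Big]dx.$$

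We have $\varphi(t_+)/\varphi(t_-)\le e^{-2\lambda^2\sqrt\gamma}\le1/2$. For $0\le x\le1/\lambda$ we also have $\varphi(t_-)\ge\theta\lambda Q(\theta\lambda)$. Keep only this range in the first term, and bound the second by (22):

$$\mathbb Ef_e\ge q\,\big(c\sqrt\gamma-C/\lambda^2\big)\ge c\,q\sqrt\gamma.\tag{23}$$

This comparison of $\sqrt\gamma$ with $1/\lambda^2$ produces the threshold $1/\log^2p$.

*One row.* Condition on the splits and on the $i$-th column of the data. The pairs $(a,b)$ of the entries $(i,j)$, $j\ne i$, are then i.i.d. Their components are independent centered normal variables with variances $S_{k,ii}$ and $\gamma V_{k,ii}$. By (3), $S_{k,ii}$ and $V_{k,ii}$ are $1+O(\tau)$.

Restrict to the region $a^2+b^2/\gamma\le C\ell$. With high probability it contains the pairs of all entries and splits, and the restriction changes (23) negligibly. On this region $|f_e|\le C\ell\,\mathbb 1\{e\text{ exposed}\}$, and the density differs from the one used above by a factor $1+O(\ell\tau)$. The resulting change in the mean is $O(\ell^2\tau q)$, which is negligible against $q\sqrt\gamma$.

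Bernstein's inequality and a union bound now show that, with high probability, in every split, each row has at most $C\nu$ exposed entries and

$$\sum_{j\ne i}f_{(i,j)}\ge c\nu\sqrt\gamma-C\big(\ell^{3/2}\sqrt\nu+\ell^2\big)\ge c\nu\sqrt\gamma.\tag{24}$$

*The fits.* Consider the symmetric $\Delta$ supported on the diagonal and the exposed entries, with $|\Delta|_\infty\le C\tau$. As in (10), $|\Xi(\Delta)|_\infty\le C\nu\tau^2\le1/(\lambda\sqrt m)$. This set is therefore preserved by the map that soft-thresholds $I-S_k+\Xi(\Delta)$ entrywise at the levels $\Lambda^\sharp$.

At a fixed point, $I+\Delta$ satisfies (4). Hence $\hat\Theta(S_k,\Lambda^\sharp)=I+\Delta$, where

$$\Delta_{ii}=1-S_{k,ii}+O(\nu\tau^2),\qquad\Delta_e=-h(a)/\sqrt m+O(\nu\tau^2)\ \text{ on exposed entries}.$$

Since $\|\Delta\|_{\rm op}\le C\nu\tau$, the barrier is inactive and

$$\mathcal C(I+\Delta;V_k)=\operatorname{tr}V_k+\langle V_k-I,\Delta\rangle+\tfrac12\|\Delta\|^2+O(p\nu^2\tau^3).$$

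The fit for $\Lambda^{\rm d}$ is $\operatorname{diag}(1/S_{k,ii})$, so $\mathcal R(\Lambda^{\rm d})\le Cp\tau^2$. Subtracting the expansions of the two criteria and using (24),

$$\mathcal L(\Lambda^\sharp)-\mathcal L(\Lambda^{\rm d})=-\frac1{2m}\bar{\mathbb E}\sum_{i\ne j}f_{(i,j)}+O(p\nu^2\tau^3)\le-c\,\frac{p\nu\sqrt\gamma}m.$$

This proves (21).

*The minimizers.* If $K\ge p$, apply (7) at $\hat\Lambda$ and at $\Lambda^{\rm d}$. Together with (21), this gives

$$\varepsilon\,\mathcal R(\hat\Lambda)\ge c\,\frac{p\nu\sqrt\gamma}m-C(1+\varepsilon)\frac{p\ell}m.$$

Since $1+\varepsilon\le C\ell\sqrt\gamma$ and $\nu\ge\ell^6$, the claim follows. ∎

The bound (21) holds for every $K$ and does not use the barrier, so it covers the single 50–50 split of [1]. On pure noise, the weights can then lower the criterion by at least $c\nu/\ell$ times the largest possible true improvement. A lower hold-out value is thus not, by itself, evidence for matrix regularization.

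## Conclusion

For the weighted GLASSO with many splits, overfitting is governed by the training fraction, and the number of hyperparameters matters only through its logarithm. Below a fraction of order $1/\log^2p$, the bilevel objective is a uniformly accurate proxy for the risk, and its minimizers recover sparse graphs with oracle efficiency. Above it, the minimizers fit the validation noise.

Our constants are not explicit, the number of splits is polynomial but large, and we report no experiments. The statistical guarantees allow $p\gg n$, whereas the convergence of hypergradient descent is proved only when $n$ exceeds $|T|$ by logarithmic factors. Convergence for $p\gg n$ and the exact constant in the threshold remain open.

## References

[1] C. Pouliquen, P. Gonçalves, M. Massias, T. Vayer. Implicit differentiation for hyperparameter tuning the weighted Graphical Lasso. arXiv:2307.02130, 2023.

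[2] O. Banerjee, L. El Ghaoui, A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *JMLR*, 2008.

[3] J. Feng, N. Simon. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

[4] F. Bao, G. Wu, C. Li, J. Zhu, B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

[5] M. Červinka. Cardinality-constrained bilevel hyperparameter learning with feature-wise penalties: optimal value and local minimizers. arXiv:2612.50552.

[6] J. Shao. Linear model selection by cross-validation. *JASA*, 1993.

[7] Y. Feng, Y. Yu. The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statistica Sinica*, 29:1607–1630, 2019.

[8] Z. Lyu, W. M. Tai, M. Kolar, B. Aragam. Inconsistency of cross-validation for structure learning in Gaussian graphical models. arXiv:2312.17047.

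[9] Z. Lyu, M. Kolar, B. Aragam. Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822.

[10] P. Ravikumar, M. J. Wainwright, G. Raskutti, B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Statist.*, 2011.

[11] P.-L. Loh, M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.*, 2017.

[12] Z. Hu, J. Robinson, Q. Wang. Cramér-type large deviations for samples from a finite population. *Ann. Statist.*, 35(2):673–696, 2007.

[13] N. Meinshausen. A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.*, 2008.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[15] Q. Bertrand, Q. Klopfenstein, M. Massias, M. Blondel, S. Vaiter, A. Gramfort, J. Salmon. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. *JMLR*, 2022.
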